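\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Steering control by unbending players: a short proof by deleting rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repeated games offer a tractable setting for asking how a fixed agent shapes the incentives of a learning one. For the donation game with long-run average payoffs, Chen and Fu showed that the best reactive reply to an unbending strategy from their class A is either to always return cooperation or to always defect, according to an explicit threshold. We prove this theorem without computing the payoff function. A class A player changes its move only after the opponent defects. Once the rounds in which the opponent cooperates are deleted, what remains is a game against an unconditional defector, and no deleted round pays more than mutual cooperation. The argument needs only the law of large numbers for a two-state Markov chain, and it applies to opponents with any memory. We also give short, determinant-free proofs of the accompanying golden ratio rule, the monotonicity theorem for class A, and the two theorems for class D.
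\end{abstract}

\section{Introduction}

The iterated Prisoner's Dilemma (IPD) is the standard model of direct reciprocity~\cite{axelrod}. In each round, two players X and Y simultaneously choose between cooperation (C) and defection (D). In its donation form, a cooperator pays a cost $c>0$ so that the co-player receives a benefit $b>c$. Press and Dyson~\cite{press} expressed the long-run payoffs of two memory-one players as quotients of $4\times4$ determinants. This led them to the zero-determinant (ZD) strategies, some of which extort the co-player.

Chen and Fu identified \emph{unbending} strategies, against which an extortioner loses by becoming more extortionate~\cite{outlearn}. In~\cite{steer} they let an arbitrary reactive player X face a fixed unbending player Y from one of two classes, A and D. Their main result, Theorem~1 of~\cite{steer}, locates the maximum payoff of X against class A. Its proof evaluates the determinants, obtains a quadratic rational function of two variables, and studies the sign of a factor in a payoff difference.

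General tools for such questions exist. Akin~\cite{akin} used an averaging identity, which he credits to Hilbe, Nowak and Sigmund, to characterize the cooperative memory-one strategies against which nobody earns more than the reward for mutual cooperation. His Theorem~1.5 contains the first case of the Chen--Fu theorem. Hao, Li and Zhou~\cite{hao} use the same identity to eliminate one outcome frequency, and then certify a proposed payoff bound by checking the signs of three coefficients. Given the right bound, their criterion covers both cases. Against a completely mixed memory-one strategy, one can also compare eleven pure replies~\cite{mcavoy,wang}, although class A is not completely mixed.

In the present work, we replace these calculations by one observation: \emph{a class A player stands still while X cooperates}. The defections of X therefore meet the same sequence of moves, however X spaces them out. The theorem and its threshold follow at once, with no determinant, no four-state stationary distribution, and no bound to guess. The contribution is this proof, which appears under Theorem~\ref{thm:maxA}. We also reprove the other three theorems and the two corollaries of~\cite{steer}, and we use no result of that paper.

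\section{Reactive Learners against Unbending Players}

\paragraph{Payoff structure -- long-run averages}
We write outcomes with the move of X first, so that CC, CD, DC, DD pay X the amounts $b-c$, $-c$, $b$, $0$. Player Y uses a memory-one strategy $\bm q=[q_1,q_2,q_3,q_4]$, indexed from its own side: it cooperates with probability $q_1,q_2,q_3,q_4$ after CC, DC, CD, DD, respectively. A reactive player X cooperates with probability $p_1$ after a C by Y and with probability $p_2$ after a D. The payoff $s_X(p_1,p_2)$ is the limit of the expected average payoff per round. For a general strategy of X we take the upper limit.

The opening moves are arbitrary, with one exception. When $p_1=p_2=1$ and $q_1=1$, $q_3=0$, both CC and CD are absorbing. There we let both players open with C, which gives the value $s_X(1,1)=b-c$ used in~\cite{steer}.

\paragraph{Two classes of unbending strategies}
We need only the explicit descriptions of the classes. Throughout, put
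\begin{equation}
a=1-q_2,\qquad \theta=\frac{q_4}{a+q_4}.
\end{equation}

\begin{example}[Class A]
These are the strategies $\bm q=[1,q_2,0,q_4]$ with $q_2<1$, $U>0$ and $0<q_4\le h_A=(b-c)aU/W$, where
\begin{align}
\begin{split}
U&=b^2q_2-c(b-c)a,\\
W&=b^2cq_2^2+(b-c)a\,(b^2-c^2+bcq_2).
\end{split}
\label{eq:UW}
\end{align}
These are the polynomials of~\cite{steer}, regrouped. The condition $U>0$ is the lower bound on $q_2$ imposed there, and it implies $q_2>0$. Two further thresholds will appear:
\begin{equation}
h_{Aa}=\frac{(b-c)a}{c},\qquad h_a=\frac{(bq_2-c)a}{ba+c}.
\end{equation}
\end{example}

\begin{example}[Class D]
These are the strategies with
\begin{equation}
\begin{gathered}
q_4=q_2+q_3-q_1>0,\\
b(q_2-q_1)+c(q_3-q_1)+c<0.
\end{gathered}
\label{eq:D}
\end{equation}
\end{example}

\begin{remark}
In class A we have $U<b^2q_2<b^2-c^2+bcq_2$, the last difference being $(b-c)(b+c-bq_2)$. Keeping only the second, or only the first, of the two positive terms of $W$ gives
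\begin{equation}
h_A<1,\qquad cq_2h_A<(b-c)a.
\label{eq:bounds}
\end{equation}
Theorem~\ref{thm:maxA} does not use these bounds.
\end{remark}

\section{Steering Control over Payoff Maximizers}

We treat class A first and class D second. For each class we locate the maximum of $s_X$ and then describe its monotonicity.

\section*{steering by unbending class a}

\subsection{Maximum of the Payoff}

\begin{theorem}[Maximum against class A]
Let Y use $\bm q=[1,q_2,0,q_4]$ with $0<q_2<1$ and $q_4>0$, for instance any strategy from class A. No strategy of X earns more than $\max\{b-c,\,b\theta\}$. Moreover, $s_X(1,p_2)=b-c$ for every $p_2$, and $s_X(0,0)=b\theta$. Consequently,
\begin{equation}
\max s_X(p_1,p_2)=
\begin{cases}
s_X(1,p_2), & q_4\le h_{Aa},\\
s_X(0,0), & q_4>h_{Aa}.
\end{cases}
\end{equation}
\label{thm:maxA}
\end{theorem}

\begin{proof}
Encode C as $1$ and D as $0$. Let $Z_0,Z_1,\dots$ be the moves that Y would make against a player who always defects. They form a Markov chain that leaves $1$ with probability $a$ and leaves $0$ with probability $q_4$, so their average tends to $\theta$ almost surely.

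Draw this sequence in advance, unseen by X, and let Y play $Z_k$ whenever X has so far defected exactly $k$ times. This is precisely the strategy $\bm q$: Y repeats its move after X cooperates, and takes one step of the chain after X defects.

Suppose X defects $k$ times in the first $n$ rounds. Those rounds pay $bZ_0,\dots,bZ_{k-1}$, and each other round pays at most $b-c$. Almost surely, and uniformly in $k\le n$, the total is therefore at most
\begin{equation}
k\cdot b\theta+(n-k)(b-c)+o(n).
\end{equation}
Dividing by $n$ gives the bound, which passes to expectations because the averages are bounded.

The strategy $(0,0)$ defects from the second round on and earns $b\theta$. If $p_1=1$, then CC is absorbing. For $p_2<1$ it is reached from every outcome, since CD can lead to DD, DD to DC or CC, and DC to CC. For $p_2=1$ it is the opening outcome. Thus $s_X(1,p_2)=b-c$. Finally, $b\theta\le b-c$ rearranges to $q_4\le h_{Aa}$.
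\end{proof}

\begin{remark}
Drawing a chain in advance and advancing it only when a given action is chosen is a standard device for bandit processes, in which an unused arm is frozen~\cite{gittins}. Here defection plays the role of pulling the arm.
\end{remark}

\begin{corollary}[Golden ratio rule]
The maximum of $s_X$ is attained at $p_1=1$ against every strategy from class A if and only if $b/c\ge(1+\sqrt5)/2$.
\end{corollary}

\begin{proof}
We have $h_A/h_{Aa}=cU/W$, and~\eqref{eq:UW} gives
\begin{equation}
W-cU=ab\,[\,b(b-c)-c^2q_2\,].
\end{equation}
The condition on $b/c$ says that $b(b-c)\ge c^2$. If it holds, then $q_4\le h_A<h_{Aa}$ throughout class A. If it fails, then $U>0$ and $h_A>h_{Aa}$ for $q_2$ close to $1$, and we may take $q_4=h_A$ by~\eqref{eq:bounds}. Theorem~\ref{thm:maxA} settles both cases.
\end{proof}

\subsection{Monotonicity of the Payoff}

As a function of $p_1$, the shortfall $b-c-s_X$ turns out to be an affine function divided by a convex one. This fixes the shape of the payoff without expanding its derivative.

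\begin{theorem}[Monotonicity against class A]
Let Y use a strategy from class A, and fix $p_2$.
\begin{enumerate}[(i)]
\item If $p_2<1$, then $s_X$ is either strictly increasing in $p_1$, or first strictly decreasing and then strictly increasing.
\item If $p_2=1$, then $s_X=-c$ for $p_1<1$ and $s_X=b-c$ at $p_1=1$. In particular, $s_X$ is nondecreasing.
\end{enumerate}
\label{thm:monoA}
\end{theorem}

\begin{proof}
Let $p_1<1$, and let $v$ be the stationary distribution given by the long-run outcome frequencies. Player Y switches equally often in both directions, and each of CC and CD is left as often as it is entered. Hence
\begin{align}
\begin{split}
a\,v_{DC}&=q_4v_{DD},\\
(1-p_1)v_{CC}&=p_1q_2v_{DC}+p_2q_4v_{DD},\\
(1-p_2)v_{CD}&=p_1a\,v_{DC}+p_2(1-q_4)v_{DD}.
\end{split}
\end{align}
If $p_2=1$, then $q_4<1$ forces $v_{DD}=v_{DC}=v_{CC}=0$, which proves (ii).

If $p_2<1$, then $(v_{CC},v_{CD},v_{DC},v_{DD})$ is proportional to $(\alpha,\beta,q_4,a)$, where
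\begin{equation}
\alpha=q_4\frac{q_2p_1+ap_2}{1-p_1},\quad
\beta=a\,\frac{q_4p_1+(1-q_4)p_2}{1-p_2}.
\end{equation}
Therefore $s_X=b-c-N/M$, with
\begin{equation}
N=b\beta-cq_4+(b-c)a,\quad M=\alpha+\beta+q_4+a.
\end{equation}
Let primes denote derivatives in $p_1$. The function $N$ is affine with $N'>0$. Since $\alpha=q_4[(q_2+ap_2)/(1-p_1)-q_2]$, we have $M,M',M''>0$, and $M\to\infty$ as $p_1\to1$.

The derivative $s_X'$ has the sign of $G=NM'-N'M$. Where $N\le0$, we have $G<0$. On the remaining interval, where $N>0$, we have $G'=NM''>0$. So $G$ has at most one zero, and can cross it only from negative to positive.

It remains to exclude a payoff that decreases throughout. At $p_1=1$ we have $b\beta\ge baq_4>caq_4$, so~\eqref{eq:bounds} gives $N>(b-c)a-cq_2q_4>0$. Thus $s_X$ approaches $s_X(1,p_2)=b-c$ from below, and $G$ is positive somewhere.
\end{proof}

\begin{corollary}[The lower edge]
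Let Y use a strategy from class A, and let $p_2=0$. Then $\partial s_X/\partial p_1$ is nonnegative throughout if $q_4\le h_a$, and is first negative and then positive if $q_4>h_a$.
\end{corollary}

\begin{proof}
By the preceding proof, the sign of $G$ at $p_1=0$ decides between the two cases. There $N=(b-c)a-cq_4$, $N'=baq_4$, $M=a+q_4$ and $M'=q_4$. Hence $G=q_4(ba+c)(h_a-q_4)$.
\end{proof}

\section*{steering by unbending class d}

Let $x$ and $y$ be the long-run cooperation frequencies of X and Y, so that $s_X=by-cx$. We relate them linearly, as Nowak and Sigmund did for two reactive players~\cite{nowak}.

By~\eqref{eq:D}, Y cooperates with probability $q_4+(q_1-q_2)\xi+(q_1-q_3)\eta$, where $\xi,\eta\in\{0,1\}$ are the previous moves of X and Y. Average over time and use $1-q_1+q_3=a+q_4>0$ to get
\begin{equation}
y=\theta+\kappa x,\qquad \kappa=\frac{q_1-q_2}{a+q_4}.
\label{eq:y}
\end{equation}
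It follows that
\begin{equation}
s_X=b\theta+(b\kappa-c)x.
\label{eq:sD}
\end{equation}
The two inequalities in~\eqref{eq:D} say that $\theta>0$ and $b\kappa>c$. Also $\theta+\kappa=q_3/(1-q_1+q_3)\le1$, with equality exactly when $q_1=1$. In particular, $0<\kappa<1$. A reactive player X supplies the second relation
\begin{equation}
x=p_1y+p_2(1-y).
\label{eq:x}
\end{equation}
Since $1-\kappa(p_1-p_2)>0$, equations~\eqref{eq:y} and~\eqref{eq:x} have a unique solution, which is smooth in $(p_1,p_2)$.

\subsection{Maximum of the Payoff}

\begin{theorem}[Maximum against class D]
Let Y use a strategy from class D. If $q_1<1$, the maximum of $s_X(p_1,p_2)$ is attained exactly at $(1,1)$. If $q_1=1$, it is attained exactly on the edge $p_1=1$.
\label{thm:maxD}
\end{theorem}

\begin{proof}
By~\eqref{eq:sD}, the payoff is strictly increasing in $x$. The largest value $x=1$ occurs exactly when $(x,y)=(1,\theta+\kappa)$ solves~\eqref{eq:x}. This means that $p_1=1$, and that $p_2=1$ or $\theta+\kappa=1$.
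\end{proof}

\subsection{Monotonicity of the Payoff}

\begin{theorem}[Monotonicity against class D]
Let Y use a strategy from class D. Then $\partial s_X/\partial p_1>0$ and $\partial s_X/\partial p_2\ge0$ on the unit square, with equality exactly when $p_1=q_1=1$.
\end{theorem}

\begin{proof}
Differentiating~\eqref{eq:y}--\eqref{eq:x} gives
\begin{equation}
\Big(\frac{\partial s_X}{\partial p_1},\frac{\partial s_X}{\partial p_2}\Big)
=\frac{b\kappa-c}{1-\kappa(p_1-p_2)}\,(y,\;1-y).
\end{equation}
The prefactor is positive, and $y\ge\theta>0$. By~\eqref{eq:y}, $y=1$ exactly when $x=1$ and $q_1=1$. By the proof of Theorem~\ref{thm:maxD}, this is equivalent to $p_1=q_1=1$.
\end{proof}

\section{Discussion \& Conclusion}

Against class A, player X chooses how to divide its time between two activities. Defection yields $b\theta$ per round in the long run, however it is scheduled, and cooperation yields at most $b-c$. The threshold $h_{Aa}$ is the point at which these two rates agree. Nothing in this comparison depends on the donation form. In any Prisoner's Dilemma with payoffs $T>R>P>S$, the same proof gives the maximum $\max\{R,\,T\theta+P(1-\theta)\}$ against the strategies of Theorem~\ref{thm:maxA}.

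The deletion argument also avoids a delicate step. The proof in~\cite{steer} uses that an auxiliary factor $\Delta$ decreases in both $p_1$ and $p_2$. For the class A parameters $b=10$, $c=1$, $q_2=1/2$, $q_4=2/5$, that factor increases in $p_2$. The theorem is unaffected, since $\Delta$ is negative whenever this happens, but that route needs an additional case.

Against class D, the payoff is an increasing affine function of how often X cooperates. The resulting monotonicity belongs to the line of work on adapting paths against ZD strategies, conjectured in~\cite{press} and developed by Chen and Zinger~\cite{zinger}. We have not treated the boundary signs of $\partial s_X/\partial p_2$ against class A, which~\cite{steer} lists in a proposition without proof and which none of the theorems requires.

\end{document}
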